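\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\T{\mathbb{T}}
\def\ZZ{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\Ind{\mathbb{I}}
\def\e{\varepsilon}
\def\w{\widehat}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}

\title{Extrapolation without knowing the band: a closed equation in time domain and a pathwise Szeg\H{o}--Kolmogorov theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies extrapolation of a single deterministic sequence when the location of its spectrum is unknown. The forecast comes from a closed linear equation in the time domain, the normal equation of regularized linear prediction. For every square-summable sequence, we bound the forecast errors through the geometric mean of the regularized spectrum. The one-step forecast is exactly minimax on every sublevel set of this mean. This yields a pathwise Szeg\H{o}--Kolmogorov theorem: if a spectral envelope is known only up to rearrangement, the minimax one-step error equals, within a factor of two, the geometric mean of the larger half of the envelope. For sequences of norm at most one with spectrum in an unknown set of relative measure $\sigma<1/2$, observed with noise of norm at most $\e\le1$, the one-step error is at most $3\e^{1-2\sigma}$, and no method guarantees less than $\e^{1-2\sigma}/\sqrt2$. The longest horizon with vanishing worst-case error is asymptotic to $\pi^{-1}\cot(\pi\sigma)\log(1/\e)$. For $\sigma\ge1/2$, the past does not determine the next value even without noise. A finite-window version covers bounded sequences with bounded noise.
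\end{abstract}

\section{Introduction}

We consider forecasting of one sequence from its own past, with no probabilistic model. A sequence whose spectrum vanishes on a given arc is determined by its past, and there is a long line of methods for computing its continuation; see e.g. \cite{Slepian,Landau,Da,Db}. Dokuchaev \cite{D} treated inputs that need not be band-limited. He showed that the future of their Tikhonov-regularized band-limited approximation solves a closed linear equation in the time domain, and that the solution is robust to noise and truncation.\footnote{We refer only to the regularized part of \cite{D}. Without the penalty, the minimum in Lemma 1 of \cite{D} need not be attained: by the uniqueness theorem for $H^2$, the traces of band-limited sequences form a dense proper subspace of $\ell_2(-\infty,0)$.}

The aim in \cite{D} is a forecast that draws on the observed path alone. However, the equation needs the band as an input, and more general spectrum gaps are left there for future work. In the stationary theory, the spectrum can be estimated by averaging along the path, and the Szeg\H{o}--Kolmogorov theorem \cite{Sz,K} then gives the prediction error. For an individual sequence of finite energy there is nothing to average, and most of the energy may lie in the future. This raises three questions. Which sequences can be predicted if the location of the spectrum is unknown? How accurately? Can this still be done by solving a linear equation?

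The present paper answers these questions. The equation we use is the normal equation of least squares linear prediction \cite{Makhoul}, with infinitely many lags and a Tikhonov penalty $\rho$. Its kernel is built from the observed path. We prove that, for every square-summable sequence $x$ with transform $X$, each one-step error is at most
\[
\frac{1}{2\sqrt\rho}\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(|X(e^{i\omega})|^2+\rho\big)\,d\omega\right).
\]
The $\ell_2$-norm of the entire error sequence is at most $\sqrt2$ times this quantity (Theorem \ref{T1}). On each sublevel set of this geometric mean, no forecast has a smaller worst-case one-step error than ours (Theorem \ref{T2}).

It follows that, when the spectral envelope is known only up to rearrangement, Szeg\H{o}'s geometric mean must be replaced by the geometric mean of the \emph{larger half} of the envelope (Theorem \ref{T3}). Consider, in particular, finite-energy sequences whose spectrum lies in a measurable set of relative measure $\sigma<1/2$, with noise of norm $\e$. The optimal error has order $\e^{1-\sigma}$ if the set is known, and order $\e^{1-2\sigma}$ if it is not. The choice $\rho=\e^2$ attains the latter order for all $\sigma<1/2$ at once. A choice that uses $\sigma$ is within $3.1\%$ of the minimax error for small $\e$ (Theorem \ref{T4}). We also find the longest feasible horizon (Theorem \ref{T5}) and estimate the cost of data truncation (Theorems \ref{T6} and \ref{T7}).

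Let us compare this with earlier work. Prediction with an unknown spectrum was studied for stationary Gaussian processes in \cite{EGL,BHCW}. Algorithms that learn deterministic multiband signals inside the observation window are given in \cite{CCSW}. A doubling of the effective bandwidth is familiar from spectrum-blind sampling \cite{FB,ME}. Our lower bounds have the same source, namely that the difference of two admissible signals can occupy two spectral sets. The main point of this paper is that a linear equation attains these bounds, with no search over sets.

For individual sequences, there are regret bounds for least squares prediction \cite{SKF}, but the regret scales with the squared amplitude of the signal and does not vanish with the noise. General worst-case bounds for recursive least squares \cite{HK,ZV} involve a factor of order $1+\|x\|^2/\rho$, which makes them vacuous for our purposes. Closest to our approach is the structure-blind filtering of Juditsky and Nemirovski \cite{JN}, developed in \cite{OHJN,O}. There, a filter fitted to data in Gaussian noise competes with an unknown good filter, at a price polynomial in the norm of that filter. We borrow from these works the idea of commuting the fitted filter with the unknown one. They do not give sharp noise exponents for spectra of positive measure.

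The recursion in Theorem \ref{T1}(i) has two known relatives. It is an infinite-order form of the energy recursion of fast least squares algorithms \cite{CK}. Its logarithm, summed over time, is a form of the Plancherel identity for the $SU(2)$ nonlinear Fourier transform \cite{Tsai,ALMTW}, and a Hankel system of the same type as ours is solved in \cite{ALMTW}. We give a direct proof. To our knowledge, the resulting error bounds, their minimax optimality, and Theorems \ref{T3}--\ref{T7} are new.

\section{Some definitions and background}

Let $\T$ be the unit circle and let $m$ be arc length on $\T$, normalized so that $m(\T)=1$. Integrals are over $\T$ unless stated otherwise, and $\Ind_E$ is the indicator of $E$. Sequences are complex-valued, and $\|\cdot\|$ is the norm of $\ell_2=\ell_2(\ZZ)$. Capital letters denote transforms,
\[
X(z)=\sum_{t\in\ZZ}x(t)z^t .
\]
The sign of the exponent is opposite to that in \cite{D}. Convolution is denoted by $*$. A \emph{filter} is a sequence $g\in\ell_2$ with $g(k)=0$ for $k<0$, so that $G$ belongs to the Hardy space $H^2$ of the unit disc. A filter is \emph{normalized} if $g(0)=1$.

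We use three classical facts \cite{Duren}. Let $P_\zeta(z)=(1-|\zeta|^2)/|z-\zeta|^2$ be the Poisson kernel.
\begin{itemize}
\item If $0\le\lambda\in L^2(\T)$ and $\log\lambda\in L^1(\T)$, there is an \emph{outer} function $F\in H^2$ with $|F|=\lambda$ on $\T$, $F(0)>0$, and $\log|F(\zeta)|=\int P_\zeta\log\lambda\,dm$. If $\lambda$ is bounded away from zero, then $1/F\in H^\infty$.
\item Every $F\in H^2$ satisfies $\log|F(\zeta)|\le\int P_\zeta\log|F|\,dm$.
\item (Smirnov's theorem.) A function in $H^p$, $p>0$, with integrable boundary values belongs to $H^1$.
\end{itemize}

For a class $\K\subset\ell_2$ and a horizon $T\ge1$, the minimax error is
\[
R_T(\K)=\inf_{\Psi}\ \sup_{x\in\K}\Big(\sum_{t=1}^T\big|x(t)-\Psi_t(x|_{s\le0})\big|^2\Big)^{1/2},
\]
where $\Psi$ runs over all mappings of the past into $\C^T$. We write $R=R_1$. Two sequences with the same past receive the same forecast, so the triangle inequality gives the following.

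\begin{proposition}\label{P1}
If $x_1,x_2\in\K$ and $X_1-X_2=zF$ with $F=\sum_{j\ge0}F_jz^j\in H^2$, then $R_T(\K)\ge\frac12\big(\sum_{j<T}|F_j|^2\big)^{1/2}$.
\end{proposition}

\section{The main results}

\subsection{The equation and its error}

Let $x\in\ell_2$ and $\rho>0$. For a filter $g$ and $t\in\ZZ$, set
\[
Q_t(g)=\sum_{s\le t}|(g*x)(s)|^2+\rho\|g\|^2\in[0,+\infty].
\]
This depends only on $x|_{s\le t}$.

\begin{lemma}\label{L1}
There is a unique normalized filter $g_t$ that minimizes $Q_t$. It is the only normalized filter with $Q_t(g)<\infty$ that solves the linear equation
\begin{equation}\label{eq}
\rho\, g(k)+\sum_{s\le t}\overline{x(s-k)}\,(g*x)(s)=0,\qquad k=1,2,\dots
\end{equation}
\end{lemma}

We define the forecast, its error, and the minimal value by
\[
\w x_\rho(t+1)=-\sum_{k\ge1}g_t(k)x(t+1-k),\qquad e_\rho=x-\w x_\rho,\qquad J_t=Q_t(g_t).
\]
Further, let
\[
S_\rho(x)=\exp\int\log(|X|^2+\rho)\,dm,\qquad
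\psi_\rho(\alpha)=\begin{cases}\sqrt{\alpha-\rho},&\rho\le\alpha\le2\rho,\\ \alpha/(2\sqrt\rho),&\alpha\ge2\rho.\end{cases}
\]

\begin{theorem}\label{T1}
For every $x\in\ell_2$ and $\rho>0$, the following holds.
\begin{itemize}
\item[(i)] For all $t$,
\begin{equation}\label{rec}
J_{t+1}=J_t+\frac{\rho\,|e_\rho(t+1)|^2}{J_t}.
\end{equation}
Moreover, $J_t\to\rho$ as $t\to-\infty$ and $J_t\to S_\rho(x)$ as $t\to+\infty$.
\item[(ii)] The errors satisfy
\begin{equation}\label{main}
\sup_t|e_\rho(t)|\le\psi_\rho(S_\rho(x))\le\frac{S_\rho(x)}{2\sqrt\rho},\qquad
\|e_\rho\|^2\le\frac{S_\rho(x)^2-\rho^2}{2\rho}.
\end{equation}
\end{itemize}
\end{theorem}

No other method improves the first bound in (\ref{main}).

\begin{theorem}\label{T2}
For all $\alpha\ge\rho>0$,
\[
R\big(\{x\in\ell_2:\ S_\rho(x)\le\alpha\}\big)=\psi_\rho(\alpha).
\]
Thus $\w x_\rho(1)$ is exactly minimax on these classes, for all $\alpha$ simultaneously.
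\end{theorem}

\subsection{A pathwise Szeg\H{o}--Kolmogorov theorem}

Let $X^*$ be the nonincreasing rearrangement of $|X|$ on $(0,1)$. For a nonnegative nonincreasing $w\in L^2(0,1)$, put
\[
\K(w)=\{x\in\ell_2:\ X^*\le w\ \text{a.e.}\},\qquad
M(w)=\exp\Big(2\int_0^{1/2}\log w(v)\,dv\Big),
\]
with $\exp(-\infty)=0$. The class $\K(w)$ limits the size of the spectrum and says nothing about its location.

\begin{theorem}\label{T3}
For every such $w$,
\[
\tfrac12M(w)\le R(\K(w))\le\inf_{\rho>0}\ \sup_{x\in\K(w)}\sup_t|e_\rho(t)|\le M(w).
\]
In particular, $R(\K(w))=0$ if and only if
\begin{equation}\label{half}
\int_0^{1/2}\log w(v)\,dv=-\infty .
\end{equation}
Under (\ref{half}), $\sup_{x\in\K(w)}\|e_\rho\|\to0$ as $\rho\to0$.
\end{theorem}

In the classical theorem, the integral in (\ref{half}) extends over $(0,1)$, and the predictor depends on the spectrum. Here one family of predictors serves all classes $\K(w)$ that can be predicted at all.

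\subsection{Band-limited sequences with an unknown band}

Let $\B(\sigma,\e)$ consist of all $x=u+\eta$ such that $\|u\|\le1$, $\|\eta\|\le\e$, and $U$ vanishes outside some measurable set $E$ with $m(E)\le\sigma$. The set $E$ depends on $u$ and is otherwise arbitrary. We state the errors for $x$; those for $u$ differ by at most $\e$.

\begin{theorem}\label{T4}
Let $0<\sigma<1/2$, $0<\e\le1$, and $c_\sigma=(4\sigma)^{-\sigma}(1-2\sigma)^{\sigma-1/2}$.
\begin{itemize}
\item[(i)] If $\rho=\e^2$, then every $x\in\B(\sigma,\e)$ satisfies
\[
\sup_t|e_\rho(t)|\le3\e^{1-2\sigma},\qquad\|e_\rho\|\le3\sqrt2\,\e^{1-2\sigma}.
\]
\item[(ii)] $R(\B(\sigma,\e))\ge c_\sigma\e^{1-2\sigma}\ge\e^{1-2\sigma}/\sqrt2$.
\item[(iii)] If $\rho=\e^2/((1-\sigma)(1-2\sigma))$ and $\e$ is small enough, depending on $\sigma$, then $\sup_t|e_\rho(t)|\le1.031\,c_\sigma\e^{1-2\sigma}$ on $\B(\sigma,\e)$.
\end{itemize}
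On the other hand, $R(\B(\sigma,0))\ge1/\sqrt2$ for $\sigma\ge1/2$.
\end{theorem}

\begin{remark}
If $E$ is known and $m(E)=\sigma$, the minimax error has order $\e^{1-\sigma}$. Indeed, the outer function $G$ with modulus $\e^{1-\sigma}$ on $E$ and $\e^{-\sigma}$ elsewhere defines a normalized filter with error at most $2\e^{1-\sigma}$. The pair $X_{1,2}=\pm z\e^{1-\sigma}/G$ gives the lower bound $\e^{1-\sigma}$.
\end{remark}

\begin{remark}
The forecast is nonlinear in the data, and this is unavoidable. Let $q=\lceil1/\sigma\rceil$ and cut $\T$ into $q$ equal arcs. This writes the unit impulse at $t=1$ as $q^{-1/2}$ times a sum of $q$ elements of $\B(\sigma,0)$. A linear forecast has error one on the impulse, so its worst-case error on $\B(\sigma,0)$ is at least $q^{-1/2}$.
\end{remark}

\subsection{Longer horizons}

For $0<\sigma<1/2$, put
\[
\gamma(r)=\frac2\pi\arctan\Big(\frac{1-r}{1+r}\cot\pi\sigma\Big),\qquad
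\tau_\sigma=\frac{\cot\pi\sigma}{\pi}.
\]
Here and below, $L=\log(1/\e)$.

\begin{theorem}\label{T5}
Let $0<\sigma<1/2$. For $\e,r\in(0,1)$ and $T\ge1$,
\begin{equation}\label{hor}
R_T(\B(\sigma,\e))\le\frac{7}{1-r}\,r^{1-T}\e^{\gamma(r)}.
\end{equation}
This bound is achieved by solving (\ref{eq}) for finitely many linear transformations of the observed path, which depend only on $\sigma,\e,r,T$. As $\e\to0$ with $\sigma$ fixed, the following holds for $R_T=R_T(\B(\sigma,\e))$.
\begin{itemize}
\item[(i)] For fixed $T$, $R_T$ has the exact order $\e^{1-2\sigma}L^{T-1}$.
\item[(ii)] If $T=\lceil\tau L\rceil$ with $0<\tau<\tau_\sigma$, then $R_T=O(\e^\kappa)$ for some $\kappa>0$.
\item[(iii)] If $T=\lceil\tau L\rceil$ with $\tau>\tau_\sigma$, then $\liminf R_T\ge\frac12(e^{-\tau_\sigma}-e^{-\tau})>0$.
\end{itemize}
\end{theorem}

For a known band, a horizon of logarithmic order goes back to Landau \cite{Landau}.

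\section{Robustness with respect to truncation and bounded noise}

Suppose now that only the $N=2n$ values $x(1-N),\dots,x(0)$ are observed. Among normalized filters supported on $\{0,\dots,n\}$, let $\w g$ minimize
\[
\sum_{s=1-n}^{0}|(g*x)(s)|^2+\rho\|g\|^2 .
\]
This amounts to an $n\times n$ positive definite system, namely (\ref{eq}) with $1\le k\le n$ and $1-n\le s\le0$. Put $\w x_{\rho,n}(1)=-\sum_{k=1}^n\w g(k)x(1-k)$.

\begin{lemma}\label{L2}
For every sequence $x$, every $\rho>0$, and every normalized filter $g$ supported on $\{0,\dots,n\}$,
\[
|x(1)-\w x_{\rho,n}(1)|\le\frac1{2\sqrt\rho}\Big(\sum_{s=1-n}^{1}|(g*x)(s)|^2+\rho\|g\|^2\Big).
\]
\end{lemma}

This allows signals and noise that do not decay. As usual, a bounded sequence $u$ has \emph{spectrum in} a closed set $E\subset\T$ if $f*u=0$ for every summable $f$ whose transform vanishes in a neighbourhood of $E$. Let $E_h$ be the set of points of $\T$ within angular distance $h$ of $E$.

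\begin{theorem}\label{T6}
Let $0<\e\le1/e$ and $x=u+\eta$, where $\sup|u|\le1$, $\sup|\eta|\le\e$, and $u$ has spectrum in a closed set $E$. If $\rho=(n+1)^2\e^2$, then
\[
|x(1)-\w x_{\rho,n}(1)|\le14N\e^{1-2m(E_h)},\qquad h=\frac{14}{n}\big\lceil\log(N/\e^2)\big\rceil .
\]
\end{theorem}

\begin{corollary}\label{C1}
Let $\rho_n=(n+1)^2e^{-2\sqrt n}$. Then $\w x_{\rho_n,n}(1)\to x(1)$ as $n\to\infty$ for every bounded sequence $x$ with spectrum in a closed set of measure less than $1/2$.
\end{corollary}

Consider the sequences of Theorem \ref{T6} for which $E$ is an unknown union of at most $\nu$ closed arcs of total measure at most $\sigma$. Let $R^{(N)}$ be the minimax error over this class for forecasting $x(1)$ from $x(1-N),\dots,x(0)$.

\begin{theorem}\label{T7}
Let $0<\sigma<1/2$, $0<\e\le1/e$, $\nu\ge1$, and $N=2n\le1/\e$. Put $\theta=\nu L/N$ and assume that $\theta\le\min(\sigma,1-2\sigma)$. Then
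\[
\tfrac12\,\e^{1-2\sigma-\theta/13000}\le R^{(N)}\le14N\e^{1-2\sigma-72\theta}.
\]
The upper bound holds for the forecast of Theorem \ref{T6}.
\end{theorem}

Apart from the factor $N$, truncation therefore lowers the noise exponent by an amount of order $\nu\log(1/\e)/N$, both for our method and for the best possible one. No separation between the bands is required.

\section{Proofs}

{\em Proof of Lemma \ref{L1}.}
Since $|(f*x)(s)|\le\|f\|\|x\|$, the space $\D$ of filters with $Q_t(f)<\infty$ does not depend on $t$. It contains all finitely supported filters. By Fatou's lemma it is complete in the Hilbert norm $Q_t^{1/2}$; let $\langle\cdot,\cdot\rangle_t$ be the inner product. The subspace $\D_0=\{f\in\D:f(0)=0\}$ is closed. Hence the minimizer exists, is unique, and is characterized by orthogonality to $\D_0$. Orthogonality to the unit impulses at $k\ge1$ is equation (\ref{eq}).

For the converse we need the identity
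\begin{equation}\label{comm}
\sum_{k\ge0}f(k)(g*x)(t-k)=\sum_{k\ge0}g(k)(f*x)(t-k),\qquad f,g\in\D,\quad t\in\ZZ.
\end{equation}
The underlying double series need not converge absolutely, so an argument is required; compare \cite{GP}. By a shift of $x$, we may take $t=0$. Write $GX=A+A'$, where $A=\sum_{s\le0}(g*x)(s)z^s\in L^2$. Since $GX\in L^1$, we have $A'\in zH^1$. Write $FX=B+B'$ in the same way. Then
\[
FA-GB=GB'-FA'.
\]
The left side is integrable, and the right side lies in $zH^{2/3}$. By Smirnov's theorem it lies in $zH^1$, so its integral is zero. This is (\ref{comm}).

Now let a normalized $g\in\D$ solve (\ref{eq}). Define a filter $b$ by $b(0)=0$ and $b(k)=\overline{(g*x)(t+1-k)}$ for $k\ge1$. The complex conjugate of (\ref{eq}) reads
\begin{equation}\label{back}
(b*x)(t+1-k)=-\rho\,\overline{g(k)},\qquad k\ge1 .
\end{equation}
Hence $b\in\D_0$. For $f\in\D_0$, (\ref{comm}) and (\ref{back}) give
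\[
\sum_{s\le t}(f*x)(s)\overline{(g*x)(s)}=\sum_{k\ge1}b(k)(f*x)(t+1-k)=\sum_{k\ge1}f(k)(b*x)(t+1-k)=-\rho\sum_{k\ge1}f(k)\overline{g(k)}.
\]
So $\langle f,g\rangle_t=0$, and $g=g_t$. $\Box$

\medskip
{\em Proof of Theorem \ref{T1}.}
Let $g=g_t$, and let $b$ be as above. For $f\in\D_0$, by (\ref{back}),
\[
\langle f,b\rangle_t=\rho\sum_{k\ge1}\big[f(k)(g*x)(t+1-k)-g(k)(f*x)(t+1-k)\big]=\rho\,(f*x)(t+1).
\]
The last step is (\ref{comm}) with $f(0)=0$ and $g(0)=1$. Also, by (\ref{back}),
\[
Q_t(b)=\rho^2\sum_{k\ge1}|g(k)|^2+\rho\sum_{s\le t}|(g*x)(s)|^2=\rho(J_t-\rho).
\]
Thus the functional $\ell(f)=(f*x)(t+1)$ on $(\D_0,Q_t^{1/2})$ has squared norm $J_t/\rho-1$.

Since $(g*x)(t+1)=e_\rho(t+1)$ and $g\perp\D_0$,
\[
Q_{t+1}(g+f)=J_t+Q_t(f)+|e_\rho(t+1)+\ell(f)|^2,\qquad f\in\D_0 .
\]
For a functional $\ell$ on a Hilbert space and $a\in\C$, the minimum of $\|f\|^2+|a+\ell(f)|^2$ is $|a|^2/(1+\|\ell\|^2)$. This proves (\ref{rec}). In particular, $J_t$ is nondecreasing.

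Testing with the unit impulse gives $\rho\le J_t\le\rho+\sum_{s\le t}|x(s)|^2$. Hence $J_t\to\rho$ as $t\to-\infty$.

Write $S=S_\rho(x)$, and let $\Phi$ be outer with $|\Phi|^2=|X|^2+\rho$. Then $\Phi(0)^2=S$. Testing with $G=\Phi(0)/\Phi\in H^\infty$ gives
\[
J_t\le\int|G|^2(|X|^2+\rho)\,dm=S .
\]
The filters $g_t$ are therefore bounded in $\ell_2$. Along some sequence $t\to+\infty$ they converge weakly to a normalized filter $g$, and then $g_t*x\to g*x$ pointwise. By Fatou's lemma, Parseval's identity and Jensen's inequality,
\[
\lim_{t\to+\infty}J_t\ge\|g*x\|^2+\rho\|g\|^2=\int|G|^2|\Phi|^2dm\ge S\exp\int\log|G|^2dm\ge S .
\]
This proves (i).

By (\ref{rec}),
\[
\rho|e_\rho(t+1)|^2=J_t(J_{t+1}-J_t)\le\max_{\rho\le J\le S}J(S-J)=\rho\,\psi_\rho(S)^2\le S^2/4 .
\]
Squaring (\ref{rec}) gives $2\rho|e_\rho(t+1)|^2\le J_{t+1}^2-J_t^2$. Summation over $t$ completes the proof of (ii). $\Box$

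\medskip
{\em Proof of Theorem \ref{T2}.}
The upper bound follows from (\ref{main}), since $\psi_\rho$ is increasing. For $\alpha\le2\rho$, apply Proposition \ref{P1} to $X_{1,2}=\pm z\sqrt{\alpha-\rho}$.

For $\alpha\ge2\rho$, choose $c\ge1$ with $c+c^{-1}=\alpha/\rho$ and a set $E$ with $m(E)=1/2$. Put
\[
X_1=z\sqrt\rho\,\big(c\,\Ind_E+c^{-1}\Ind_{\T\setminus E}\big),\qquad
X_2=-z\sqrt\rho\,\big(c^{-1}\Ind_E+c\,\Ind_{\T\setminus E}\big).
\]
Then $S_\rho(x_j)=\rho\sqrt{(1+c^2)(1+c^{-2})}=\alpha$ and $X_1-X_2=z\alpha/\sqrt\rho$. Proposition \ref{P1} gives the lower bound. $\Box$

\medskip
{\em Proof of Theorem \ref{T3}.}
Let $x\in\K(w)$, $M=M(w)$, and $\lambda=w(1/2)$. If $\lambda>0$, take $\rho=\lambda^2$. Then
\[
S_\rho(x)\le\exp\int_0^1\log\big(2\max(w,\lambda)^2\big)\,dv=2M\lambda,
\]
and (\ref{main}) gives $\sup_t|e_\rho(t)|\le M$. If $\lambda=0$, then $w=0$ on $[1/2,1)$, and
\[
\frac{S_\rho(x)}{\sqrt\rho}\le\exp\int_0^{1/2}\log(w^2+\rho)\,dv\to M\qquad\text{as }\rho\to0,
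\]
by monotone convergence. This proves the upper bound. It also proves the last assertion, since (\ref{half}) forces $\lambda=0$.

For the lower bound, assume that $M>0$. The function $v(z)=|\arg z|/\pi$, with $\arg z\in(-\pi,\pi]$, is uniformly distributed on $(0,1)$. Let $F$ be outer with $|F|=w(\min(v,1-v))$. Then $F(0)=M$. The transforms $X_1=zF\Ind_{\{v<1/2\}}$ and $X_2=-zF\Ind_{\{v\ge1/2\}}$ define elements of $\K(w)$, and Proposition \ref{P1} applies. $\Box$

\medskip
{\em Proof of Theorem \ref{T4}.}
Let $x\in\B(\sigma,\e)$, and enlarge $E$ so that $m(E)=\sigma$. Then
\begin{equation}\label{energy}
\int_E|X|^2dm\le(1+\e)^2,\qquad\int_{\T\setminus E}|X|^2dm\le\e^2 .
\end{equation}
Jensen's inequality on each of the two sets gives
\begin{equation}\label{Sbound}
S_\rho(x)\le\Big(\frac{(1+\e)^2}{\sigma}+\rho\Big)^{\sigma}\Big(\frac{\e^2}{1-\sigma}+\rho\Big)^{1-\sigma}.
\end{equation}
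For $\rho=\e^2$, the weighted arithmetic--geometric mean inequality yields
\[
S_\rho(x)\le\e^{2-2\sigma}\Big(\frac4\sigma+1\Big)^\sigma\Big(\frac1{1-\sigma}+1\Big)^{1-\sigma}\le6\,\e^{2-2\sigma}.
\]
Now (i) follows from (\ref{main}).

To prove (ii), split $\T$ into sets $E_1,E_2,E_0$ of measures $\sigma,\sigma,1-2\sigma$. Let $F$ be outer, with modulus $\sigma^{-1/2}$ on $E_1\cup E_2$ and $2\e(1-2\sigma)^{-1/2}$ on $E_0$. Then
\[
X_1=zF\big(\Ind_{E_1}+\tfrac12\Ind_{E_0}\big),\qquad X_2=-zF\big(\Ind_{E_2}+\tfrac12\Ind_{E_0}\big)
\]
define elements of $\B(\sigma,\e)$, and $F(0)/2=c_\sigma\e^{1-2\sigma}$. Proposition \ref{P1} applies. Convexity of $\sigma\log(4\sigma)$ gives $c_\sigma\ge(4\sigma)^{-\sigma}\ge2^{-1/2}$.

For $\rho$ as in (iii), the second bracket in (\ref{Sbound}) equals $2\e^2/(1-2\sigma)$. Hence
\[
\frac{S_\rho(x)}{2\sqrt\rho}\le(1+o(1))\,2^\sigma\sqrt{1-\sigma}\;c_\sigma\e^{1-2\sigma}\qquad\text{as }\e\to0 .
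\]
The maximum of $2^\sigma\sqrt{1-\sigma}$ is attained at $1-\sigma=1/(2\log2)$ and is less than $1.031$.

For the last assertion, take $m(E)=1/2$, $X_1=\sqrt2\,z\Ind_E$, and $X_2=-\sqrt2\,z\Ind_{\T\setminus E}$. $\Box$

\medskip
{\em Proof of Theorem \ref{T5}.}
Write $X/z=W_-+W_+$, where $W_+(z)=\sum_{t\ge1}x(t)z^{t-1}$. The function $W_-$ is known from the observations. We first estimate $W_+$ at a point $\zeta$ with $|\zeta|=r$, and then recover its coefficients.

Let $P=P_\zeta$. Let $I$ be the arc of measure $2\sigma$ centred at $\zeta/r$, and let $c$ be the value of $P$ at its endpoints. Direct integration gives $\int_{\T\setminus I}P\,dm=\gamma(r)$. Put
\[
\lambda=\e^{\min(1,c/P)}\in[\e,1],
\]
and let $\Lambda$ be outer with modulus $\lambda$. Let $\phi(z)=(z+\zeta)/(1+\bar\zeta z)$. Composition with $\phi$ preserves $L^2$ and $H^2$, and $\int f\circ\phi\,dm=\int fP\,dm$. Define $y_\pm\in\ell_2$ and $y=y_-+y_+$ by
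\[
Y_\pm(z)=z\,(W_\pm/\Lambda)(\phi(z)).
\]
The whole sequence $y_-$ is known. The sequence $y_+$ vanishes for $t\le0$, and $y_+(1)=W_+(\zeta)/\Lambda(\zeta)$. So the past of $y$ is known, and we can compute its forecast $\w y(1)$ from (\ref{eq}) with $\rho=1$. Set
\[
\w W(\zeta)=\Lambda(\zeta)\big(\w y(1)-y_-(1)\big).
\]
By (\ref{main}),
\begin{equation}\label{point}
|\w W(\zeta)-W_+(\zeta)|\le\tfrac12|\Lambda(\zeta)|\,S_1(y)=\tfrac12\exp\int P\log\Big(\frac{|X|^2}{\lambda}+\lambda\Big)dm .
\end{equation}

Take $E$ as in (\ref{energy}). Let $Z=|X|^2$ on $E$ and $Z=|X|^2/\e^2$ elsewhere, so that $\int Z\,dm\le5$. Since $\e\le\lambda\le1$, the argument of the logarithm in (\ref{point}) is at most $(1+Z)/\lambda$ on $E$ and at most $(1+Z)\lambda$ elsewhere. By Jensen's inequality and $P\le2/(1-r)$,
\[
\int P\log(1+Z)\,dm\le\log\Big(1+\frac{10}{1-r}\Big).
\]
Further, $P\log\lambda=-L\min(P,c)$ and $\int\min(P,c)\,dm=2\sigma c+\gamma(r)$. Hence
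\[
\int(1-2\,\Ind_E)P\log\lambda\,dm\le-L\big(2\sigma c+\gamma(r)-2\sigma c\big)=-L\gamma(r).
\]
The error in (\ref{point}) is therefore at most $6\e^{\gamma(r)}/(1-r)$.

Choose an integer $K\ge T$ with $2r^K/(1-r^K)\le\e$, and let $\zeta_j=re^{2\pi ij/K}$. For $1\le t\le T$, we forecast $x(t)$ by
\[
\frac1K\sum_{j=0}^{K-1}\w W(\zeta_j)\,\zeta_j^{1-t}.
\]
With $W_+$ in place of $\w W$, this sum equals $x(t)+\sum_{l\ge1}r^{lK}x(t+lK)$. Since $\|x\|\le2$, the extra terms have norm at most $\e$ in $\C^T$. By the discrete Parseval identity, the errors in $\w W$ contribute at most $6r^{1-T}\e^{\gamma(r)}/(1-r)$. As $\gamma(r)<1$, this proves (\ref{hor}).

We have $\gamma(0)=1-2\sigma$, $\gamma'(0)=-(2/\pi)\sin2\pi\sigma\ne0$, and $\gamma(r)\sim\tau_\sigma(1-r)$ as $r\to1$. Taking $r=1/L$ in (\ref{hor}) gives the upper bound in (i). For $\tau<\tau_\sigma$, we can fix $r$ with $\kappa=\gamma(r)+\tau\log r>0$, and this gives (ii).

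For the lower bounds, let $I$ be the arc of measure $2\sigma$ centred at $1$, and split it into sets $E_1,E_2$ of measure $\sigma$. Let $H$ be outer, with modulus $1$ on $I$ and $\e$ elsewhere. By symmetry, $H(r)=\exp(-L\gamma(r))$ for $0\le r<1$. Let $F=HV$, where $V\in H^2$ has norm one. Then
\[
X_1=zF\,\Ind_{\T\setminus E_2},\qquad X_2=-zF\,\Ind_{E_2}
\]
define elements of $\B(\sigma,\e)$. Hence $2R_T\ge(\sum_{j<T}|F_j|^2)^{1/2}$.

For $V=1$, the coefficient $F_{T-1}$ is $\e^{1-2\sigma}$ times a polynomial in $L$ with leading term $(-\gamma'(0)L)^{T-1}/(T-1)!$. This completes (i). For $V(z)=\sqrt{1-r^2}/(1-rz)$, the Cauchy--Schwarz inequality gives
\[
\e^{\gamma(r)}=\sqrt{1-r^2}\,F(r)\le\Big(\sum_{j<T}|F_j|^2\Big)^{1/2}+r^T .
\]
With $r=1-1/L$, the left side tends to $e^{-\tau_\sigma}$ and $r^T\to e^{-\tau}$. This proves (iii). $\Box$

\medskip
{\em Proof of Lemma \ref{L2}.}
For $f$ supported on $\{0,\dots,n\}$, let
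\[
\mathcal Vf=\big(\sqrt\rho\,f(k),\ (f*x)(1-k)\big)_{k=1}^n\in\C^{2n}.
\]
On normalized filters, the minimized functional is $\rho+|\mathcal Vg|^2$. Put $f=g-\w g$. By optimality, $|\mathcal Vg|^2=|\mathcal V\w g|^2+|\mathcal Vf|^2$. Finite convolutions commute, so
\[
(f*x)(1)=\sum_{k=1}^n\big[f(k)(\w g*x)(1-k)-\w g(k)(f*x)(1-k)\big].
\]
Therefore
\[
|(f*x)(1)|\le\frac{|\mathcal Vf|\,|\mathcal V\w g|}{\sqrt\rho}\le\frac{|\mathcal Vg|^2}{2\sqrt\rho}.
\]
The error equals $(g*x)(1)-(f*x)(1)$, and $|(g*x)(1)|\le(\rho+|(g*x)(1)|^2)/(2\sqrt\rho)$. Adding the two bounds proves the lemma. $\Box$

\medskip
{\em Proof of Theorem \ref{T6}.}
We construct a comparison filter for Lemma \ref{L2}. Let $p=\lceil\log(N/\e^2)\rceil\ge2$, $\delta=ep/n$, and $\beta=m(E_h)$. Note that $5\delta\le h$.

For $a>\delta$, let $\chi_a$ be obtained from $\Ind_{E_a}$ by averaging $p$ times over rotations by angles uniform in $[-\delta/p,\delta/p]$. Then $0\le\chi_a\le1$, $\chi_a=1$ on $E_{a-\delta}$, and $\chi_a=0$ outside $E_{a+\delta}$. Its Fourier coefficient of index $t\ne0$ has modulus at most $(p/(\delta|t|))^p=(n/(e|t|))^p$. The moduli of the coefficients with $|t|>n$ thus sum to at most
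\begin{equation}\label{tail}
\frac{2ne^{-p}}{p-1}\le\e^2 .
\end{equation}

Let $D$ be $2\e^2$ plus the $n$th Fourier partial sum of $1-\chi_{4\delta}$. By (\ref{tail}),
\[
\e^2\le D\le2\ \text{ on }\T,\qquad D\le3\e^2\ \text{ on }E_{3\delta},\qquad D\ge1\ \text{ outside }E_h .
\]
By the Fej\'er--Riesz theorem, $D=c|G|^2$ on $\T$, where $G$ is a polynomial of degree at most $n$ with $G(0)=1$ and no zeros in the closed disc. Here $c=\exp\int\log D\,dm\ge\e^{2\beta}$. Hence
\[
|G|\le\sqrt3\,\e^{1-\beta}\ \text{ on }E_{3\delta},\qquad
\|g\|^2\le2\e^{-2\beta},\qquad
\|g\|_{\ell_1}\le\sqrt{2(n+1)}\,\e^{-\beta}.
\]

Let $q$ be the coefficient sequence of $\chi_{2\delta}$. Since $\chi_{2\delta}=1$ near $E$, we have $q*u=u$. Since $\chi_{2\delta}=0$ outside $E_{3\delta}$, we have $\|g*q\|\le\sqrt3\,\e^{1-\beta}$. We apply the Cauchy--Schwarz inequality to the indices $-n,\dots,2n$ and (\ref{tail}) to the others. This gives
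\[
\|g*q\|_{\ell_1}\le3\sqrt{n+1}\,\e^{1-\beta}+\e^2\|g\|_{\ell_1}.
\]
Consequently,
\[
\sup|g*x|\le\|g*q\|_{\ell_1}+\e\|g\|_{\ell_1}\le\big(3+\sqrt2(1+\e)\big)\sqrt{n+1}\,\e^{1-\beta}\le5\sqrt{n+1}\,\e^{1-\beta}.
\]
By Lemma \ref{L2}, the error is at most $\frac12(25+2)(n+1)\e^{1-2\beta}\le14N\e^{1-2\beta}$. $\Box$

\medskip
{\em Proof of Corollary \ref{C1}.}
Let $A=\max(1,\sup|x|)$. The filter $\w g$ is unchanged if $(x,\rho)$ is replaced by $(x/A,\rho/A^2)$. Apply Theorem \ref{T6} to $u=x/A$ with $\eta=0$ and $\e=e^{-\sqrt n}/A$. Then $h\to0$. Since $E$ is closed, $m(E_h)\to m(E)<1/2$, and the bound tends to zero. $\Box$

\medskip
{\em Proof of Theorem \ref{T7}.}
We have $m(E_h)\le\sigma+\nu h/\pi$ and $\lceil\log(N/\e^2)\rceil\le4L$. Hence $2m(E_h)\le2\sigma+224\theta/\pi\le2\sigma+72\theta$, and Theorem \ref{T6} gives the upper bound.

For the lower bound, let $I$ consist of $2\nu$ equally spaced closed arcs, each of measure $\sigma/\nu$. Split it into sets $E_1,E_2$ of $\nu$ arcs each. On polynomials of degree at most $N$, consider the norm
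\[
\|G\|_*=\max\Big(\max_I|G|,\ \e\max_\T|G|\Big),
\]
and let $d=\min\{\|G\|_*:G(0)=1\}$. The functional $G\mapsto d\cdot G(0)$ has norm one. By the Hahn--Banach and Riesz theorems, there are measures $\mu$ on $I$ and $\mu'$ on $\T$, each of total variation at most one, such that
\[
d\cdot G(0)=\int_IG\,d\mu+\e\int G\,d\mu'
\]
for all these polynomials. The sequences
\[
x_1(t)=\int_{E_1}z^{1-t}d\mu+\e\int z^{1-t}d\mu',\qquad x_2(t)=-\int_{E_2}z^{1-t}d\mu
\]
belong to our class. They agree for $1-N\le t\le0$ and differ by $d$ at $t=1$. Hence $R^{(N)}\ge d/2$.

It remains to estimate $d$. Take a minimizing polynomial and reflect its zeros out of the open disc, keeping its modulus on $\T$. We obtain $G$ with no zeros in the open disc, $\|G\|_*=d$, and $|G(0)|\ge1$. Put $\xi=L/(64N)=\theta/(64\nu)$ and $r=1-\xi$. For $|a|\le1$, $a\ne1$, the real part of $(1-ra)/(1-a)$ is at least $(1+r)/2$. Applying this to each linear factor of $G$, as in \cite{Rivlin}, we get
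\begin{equation}\label{riv}
\log|G(z)|\le\log|G(rz)|+N\log\frac2{1+r}\le\log|G(rz)|+\frac L{64},\qquad z\in\T .
\end{equation}

By the assumption on $\theta$, the arcs of $I$ and the gaps between them have angular length at least $\xi$. Let $A$ be the union of the initial subarcs of length $\xi$ of the $2\nu$ gaps. Then $m(A)=\theta/(64\pi)$. For $z\in A$, the set $I$ contains an arc of length $\xi$ lying within distance $2\xi$ of $z$. On this arc $P_{rz}\ge1/(5\xi)$, so $\int_IP_{rz}\,dm\ge1/(10\pi)>1/32$.

Since $\log|G|\le\log d$ on $I$ and $\log|G|\le\log d+L$ on $\T$, it follows that $\log|G(rz)|\le\log d+L-L/32$ for $z\in A$. By (\ref{riv}), $\log|G|\le\log d+L-L/64$ on $A$. Therefore
\[
0\le\log|G(0)|\le\int\log|G|\,dm\le\log d+(1-2\sigma)L-\frac{\theta L}{4096\pi}.
\]
Since $4096\pi<13000$, the lower bound follows. $\Box$

\section{Discussion and future development}

The band need not be supplied to a pathwise extrapolation method. For finite-energy sequences whose spectrum occupies less than half of the circle, the observed path provides the kernel of a closed linear equation, and the resulting one-step forecast has the optimal noise exponent. In that exponent, ignorance of the band costs exactly a doubling of its measure.

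Several questions remain open.

For the total error $\|e_\rho\|$, Theorems \ref{T1} and \ref{T2} establish optimality only within a factor $\sqrt2$. We do not know the exact minimax constant for this criterion.

Theorem \ref{T5} does not cover the critical value $\tau=\tau_\sigma$. The constants in Theorem \ref{T7} are far apart, and the factor $N$ in its upper bound may be removable.

All our bounds concern the worst case and assume exact arithmetic; we have not carried out numerical experiments. It would be of interest to find the optimal rates for random noise, and to treat a past with missing values, where the residuals in (\ref{eq}) can no longer be computed.

\end{document}
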